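# Proximal distances over symmetric cones that follow the central path or select the nearest solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a linear symmetric cone program, the Bregman proximal method moves along the primal central path. If the distance is finite on the closed cone and the steps are not summable, it converges to the solution nearest to the starting point. We ask which other proximal distances behave in this way. We work in dimension at least three, with smooth distances whose Hessian is nondegenerate on the diagonal. The first property holds for all solvable linear problems exactly when the gradient of the distance is a positive multiple of that of a Bregman distance, at every pair of points that such problems can visit. Next, suppose that the distance is continuous up to the boundary and that its projections onto boundary segments are nowhere locally constant. Then the second property, which concerns only the limit, forces the same conclusion if and only if the cone has rank at least three and no half-line factor. We apply these results to the distance-like functions of López and Papa Quiroz.

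**Keywords:** proximal distance; Bregman distance; symmetric cone programming; primal central path; implicit bias

## 1. Introduction

Interior proximal methods replace the quadratic term of the proximal point algorithm by a function that keeps the iterates inside the constraint set. The classical choice is a Bregman distance [1,2]. Auslender and Teboulle [3] introduced the much larger class of proximal distances, and Pan and Chen [4] adapted it to second-order cones. López and Papa Quiroz [5] then gave two constructions over symmetric cones. The first is the Bregman distance of a spectral function, and the second is such a distance with its arguments exchanged.

Bregman distances have a special feature when the objective is linear. Iusem et al. [6] showed that the proximal sequence lies on the central path issued from its starting point. Conic versions appear in [4,7] and [5, Theorem 5.8(a)]. When the distance is finite on the boundary, the method therefore converges to the solution nearest to the starting point. This is a form of what is now called implicit bias [8]. For the second construction, [5, Theorem 5.8(b)] places the sequence on the central path only under an additional hypothesis, which turns out to allow just one feasible point (Remark 3).

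This contrast suggests two questions. Which proximal distances follow the central path on all linear problems? And which ones, possibly by another route, at least arrive at its end point?

We are not aware of earlier answers, but several results are related. Csiszár [9] derived separable Bregman distances from transitivity of projections, together with a locality axiom that forces separability. Chodrow [10] characterized Bregman distances by an identity involving means. Alvarez et al. [11] characterized Hessian metrics by an integrability property. Gunasekar et al. [8] gave least-squares examples in which natural gradient and steepest descent methods miss the nearest solution. Two ingredients of our proofs have precedents in that literature. Azulay et al. [12] use a scalar factor to turn a metric into a Hessian, and Li et al. [13] use Lie brackets to obtain a necessary condition for a gradient flow to be a mirror flow.

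In this paper we answer both questions for smooth proximal distances in dimension at least three, with no separability or invariance assumption. The distances that follow the central path are exactly those of *Bregman type*, meaning that their gradient is proportional to that of a Bregman distance at all relevant pairs (Theorem 3.3).

The second question is harder. The limit carries information only when the solution is not unique, and the solution set then lies in the boundary of the cone. Under two boundary conditions on the distance, the answer depends on the cone (Theorems 3.7 and 4.5). Selecting the nearest solution forces Bregman type for positive semidefinite matrices of order at least three, and for products of two or more second-order cones, each of dimension at least three. It does not do so for the orthant or for a single second-order cone.

Section 2 collects definitions and basic facts. Section 3 proves the two characterizations, and Section 4 gives examples showing that the second is sharp. Section 5 treats the second construction of [5], and Section 6 concludes.

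## 2. Preliminaries

In this section we fix the Jordan-algebraic notation, define the classes of distances, and record elementary properties of central paths.

### 2.1. Euclidean Jordan algebras

We refer to [14] for the facts used here. Throughout, $\mathbb V$ is a Euclidean Jordan algebra of **dimension $n\ge3$** and rank $r$, with unit $e$ and inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. Its cone of squares $\mathcal K$ is self-dual, and we write $\mathcal C=\operatorname{int}\mathcal K$.

A primitive idempotent $p$ gives the orthogonal Peirce decomposition
$$\mathbb V=\mathbb Rp\oplus\mathbb W_p\oplus\mathbb V_p$$
into the eigenspaces of $x\mapsto p\circ x$ for the eigenvalues $1,\frac12,0$. The orthogonal projection $Q_p$ onto $\mathbb V_p$ depends continuously on $p$. The face $E_p=\mathcal K\cap p^\perp$ is the cone of squares of the subalgebra $\mathbb V_p$. Every $u$ with $\det u=0$ belongs to some $\mathbb V_p$.

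Let $\Sigma$ be the set of elements of $\mathcal K$ with exactly one zero eigenvalue. It is the disjoint union of the sets $\operatorname{ri}E_p$, and it is dense in the boundary of $\mathcal K$. At $z\in\operatorname{ri}E_p$ the gradient of $\det$ is a positive multiple of $p$. Hence $\Sigma$ is a smooth hypersurface with unit normal $p$ at $z$.

The following condition will be decisive.

**(J)** $r\ge3$, and no simple ideal of $\mathbb V$ is one-dimensional. The latter means that $\mathcal K$ has no half-line factor.

**Lemma 2.1.** *Assume (J), and let $p$ be a primitive idempotent.*

(a) *$\mathbb W_p\ne\{0\}$, $\dim\mathbb V_p\ge3$, and $p$ is not isolated among the primitive idempotents.*

(b) *The determinant vanishes on $\mathbb V_p^\perp$.*

*Proof.* (a) The idempotent $p$ lies in a simple ideal of rank at least two. Complete it to a Jordan frame of that ideal. All off-diagonal Peirce spaces of this frame are nonzero. So, for another frame element $p'$, there is $w\in\mathbb W_p\cap\mathbb W_{p'}$ with $w^2=p+p'$. Then $(\cos^2t)p+(\sin^2t)p'+(\sin t\cos t)w$ is a curve of primitive idempotents through $p$. The space $\mathbb V_p$ contains either another simple ideal, or two frame elements and their off-diagonal space. Thus its dimension is at least three.

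(b) Let $P$ be the quadratic representation, so that $\det(P(a)x)=(\det a)^2\det x$. Taking $a=sp+s^{-1}(e-p)$ and $w\in\mathbb W_p$ gives
$$\det(s^2tp+w)=s^{4-2r}\det(tp+w).$$
The left side stays bounded as $s\downarrow0$, so $\det(tp+w)=0$. ∎

A *boundary chord* with direction $u$ is a set $I=(z+\mathbb Ru)\cap\mathcal K$, where $z\in\operatorname{ri}E_p$ and $0\ne u\in\mathbb V_p$ for some $p$.

### 2.2. Smooth and regular proximal distances

**Definition 1.** A function $H:\mathbb V\times\mathcal C\to[0,+\infty]$ is a *smooth proximal distance* if it satisfies (H1) and (H2).

**(H1)** For each $y\in\mathcal C$, the function $H(\cdot,y)$ is lower semicontinuous, essentially smooth [15, §26], and strictly convex on its domain. This domain lies between $\mathcal C$ and $\mathcal K$, and $H(y,y)=0$.

**(H2)** $H$ is $C^\infty$ on $\mathcal C\times\mathcal C$, and $g(y):=\nabla_1^2H(y,y)$ is positive definite.

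It is *regular* if it also satisfies (H3) and (H4).

**(H3)** $H$ is finite and continuous on $\mathcal K\times\mathcal C$.

**(H4)** For every boundary chord $I$, the map $\pi_I$ is not constant on any nonempty open subset of $\mathcal C$.

Here $\pi_F(y)$ denotes the minimizer of $H(\cdot,y)$ on a nonempty closed convex set $F\subseteq\mathcal K$.

The function $H(\cdot,y)$ is positive on a small sphere about $y$. By convexity it grows at least linearly, locally uniformly in $y$. Its level sets are therefore compact, and $\pi_F$ is well defined under (H3). Condition (H4) says that the nearest point really depends on $y$.

We write $G(x,y)=\nabla_1H(x,y)$. Strict convexity gives $\langle G(x,y),x-y\rangle>0$ for $x\neq y$.

**Lemma 2.2.** *Assume (H1)–(H3), and fix $p$ and $u$. For $I=(z+\mathbb Ru)\cap\mathcal K$, the point $\pi_I(y)$ depends continuously on $(z,y)\in\operatorname{ri}E_p\times\mathcal C$.*

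*Proof.* Let $(z_k,y_k)\to(z,y)$, and let $I_k$ be the corresponding chords. The points $\pi_{I_k}(y_k)$ are bounded, by the uniform growth. If $x\in I\cap\operatorname{ri}E_p$, then $x+z_k-z\in I_k$ for large $k$. Hence every cluster point $\bar x$ belongs to $I$ and satisfies $H(\bar x,y)\le H(x,y)$. Such points $x$ are dense in $I$, so $\bar x=\pi_I(y)$. ∎

For $\Phi\in C^\infty(\mathcal C)$, put
$$D_\Phi(x,y)=\Phi(x)-\Phi(y)-\langle\nabla\Phi(y),x-y\rangle,\qquad \Delta(x,y)=\nabla\Phi(x)-\nabla\Phi(y).$$

**Definition 2.** $H$ is of *Bregman type* if there are $\Phi\in C^\infty(\mathcal C)$ with positive definite Hessian and a positive function $\rho$ such that
$$G(x,y)=\rho(x,y)\,\Delta(x,y)\qquad\text{for all }x,y\in\mathcal C\text{ with }x-y\notin\mathcal K.\tag{1}$$

The factor $\rho$ allows for distances such as $a(y)D_\Phi$ or $D_\Phi+D_\Phi^2$, which have the same sublevel sets in $x$ as $D_\Phi$. To prove (1), it suffices to show that $G$ and $\Delta$ are linearly dependent, since both have positive inner product with $x-y$.

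### 2.3. Central paths and proximal sequences

A *linear problem* $(\mathcal V,c)$ is
$$f_*=\min\{\langle c,x\rangle:x\in\mathcal V\cap\mathcal K\},$$
where $\mathcal V$ is an affine subspace, possibly all of $\mathbb V$, with direction space $S$. We always require that $\mathcal F^0=\mathcal V\cap\mathcal C$ and the solution set $\mathcal F_*$ be nonempty, and that $c\notin S^\perp$. In particular, $\mathcal F_*$ lies in the boundary of $\mathcal K$.

Let $H$ be a smooth proximal distance. For $y\in\mathcal F^0$ and $\tau\ge0$, let $x_y(\tau)$ minimize $\tau\langle c,\cdot\rangle+H(\cdot,y)$ on $\mathcal V$. By essential smoothness, it is the unique $x\in\mathcal F^0$ with
$$G(x,y)+\tau c\in S^\perp.\tag{2}$$
The *central path* from $y$ is $\Gamma_y=\{x_y(\tau):\tau\ge0\}$; the parameter used in [5] is $\mu=1/\tau$. The *proximal sequence* with steps $\gamma_k>0$ is defined by $x^k=x_{x^{k-1}}(\gamma_k)$.

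Define a smooth vector field $X$ on $\mathcal F^0$ by
$$X(y)\in S,\qquad g(y)X(y)+c\in S^\perp.\tag{3}$$
Let $\xi_y:[0,T)\to\mathcal F^0$ be its maximal forward integral curve from $y$.

**Lemma 2.3.**

(a) *The map $x_y$ is continuous, $\langle c,x_y(\tau)\rangle$ decreases strictly to $f_*$, and $\Gamma_y$ is closed in $\mathcal F^0$. Under (H3), $x_y(\tau)\to\pi_{\mathcal F_*}(y)$ as $\tau\to\infty$.*

(b) *Let $M\subset\mathcal F^0$ be compact. A proximal sequence with $\sum\gamma_k=\infty$ is not contained in $M$, and one with unit steps visits $M$ only finitely often.*

(c) *For $0<t<T$, the $k$th iterate from $y$ with constant step $t/k$ tends to $\xi_y(t)$ as $k\to\infty$.*

(d) *If all proximal sequences from $y$ with constant steps lie in $\Gamma_y$, then $\Gamma_y=\xi_y([0,T))$.*

*Proof.* (a) Continuity follows from compactness of the level sets and uniqueness of the minimizer. Comparing the minimizers for two parameters shows that the objective is nonincreasing, and that equal values give equal points. Equal points are excluded by (2), because $c\notin S^\perp$.

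For $x\in\mathcal F^0$ we have $\langle c,x_y(\tau)\rangle\le\langle c,x\rangle+H(x,y)/\tau$, so the objective tends to $f_*$. The path thus eventually leaves each compact subset of $\mathcal F^0$, and $\Gamma_y$ is closed. The last assertion, which is [5, Theorem 5.7], follows from $H(x_y(\tau),y)\le H(\pi_{\mathcal F_*}(y),y)$.

(b) The implicit function theorem applied to (2) gives
$$x_y(\tau)=y+\tau X(y)+O(\tau^2),\tag{4}$$
uniformly for $y\in M$. Moreover $\langle c,X\rangle=-\langle gX,X\rangle<0$. Together with (a), this yields $\kappa>0$ such that a step $\gamma$ taken from $M$ lowers the objective by at least $\kappa\min\{\gamma,1\}$. Since the objective is bounded below, both claims follow.

(c) This follows from (4) and the discrete Gronwall inequality, as for Euler's method.

(d) By (a) and (c), $\xi_y(t)=x_y(\tau(t))$ for a continuous function $\tau$ with $\tau(0)=0$. If $\tau$ were bounded, $\xi_y$ would stay in a compact subset of $\mathcal F^0$. Then $T=\infty$ and the objective would decrease at a uniform rate, which is impossible. So $\tau$ takes every nonnegative value. ∎

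We study the following two properties. The second presupposes (H3).

**(CP)** For every linear problem and every $x^0\in\mathcal F^0$, the proximal sequence with unit steps lies in $\Gamma_{x^0}$.

**(NS)** For every linear problem and every $x^0\in\mathcal F^0$, the proximal sequence with unit steps converges to the nearest solution $\pi_{\mathcal F_*}(x^0)$.

Rescaling $c$ extends each property to all constant steps. The next result gives the easy implications, by the summation argument of [6].

**Proposition 2.4.** *If $H$ is of Bregman type, then every proximal sequence lies in $\Gamma_{x^0}$. Under (H3), a proximal sequence that lies in $\Gamma_{x^0}$ and has $\sum\gamma_k=\infty$ converges to $\pi_{\mathcal F_*}(x^0)$.*

*Proof.* For $j<k$, the vector $x^k-x^j\in S$ lowers the objective. It is not in $\mathcal K$, since the problem is bounded. By (1) and (2), $\Delta(x^k,x^{k-1})+t_kc\in S^\perp$ for some $t_k>0$. Summing, and using (1) again, gives $G(x^k,x^0)+\tau_kc\in S^\perp$ with $\tau_k>0$.

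If $x^k=x_{x^0}(\tau_k)$, then $\tau_k$ increases, and it is unbounded by Lemma 2.3(b). Lemma 2.3(a) identifies the limit. ∎

## 3. Characterizing distances of Bregman type

In this section we prove the converse implications. In both cases we first show that $g$ is a scalar multiple of a Hessian, and then pass from the diagonal to distant pairs of points.

### 3.1. An integrability criterion

We regard $g$ as a Riemannian metric and write $g(u,v)=\langle gu,v\rangle$. For a constant vector $u\in\mathbb V$, let $\theta_u=g(u,\cdot)$, a one-form on $\mathcal C$.

**Lemma 3.1.** *If $\theta_u\wedge d\theta_u=0$ for every $u\in\mathbb V$, then $g=\exp(\sigma)\nabla^2\Phi$ for some $\sigma,\Phi\in C^\infty(\mathcal C)$. If all $\theta_u$ are closed, one can take $\sigma=0$.*

*Proof.* Let $u_1,\dots,u_n$ be a basis of $\mathbb V$. The forms $\theta_i=\theta_{u_i}$ are a coframe, and the hypothesis gives $d\theta_i=\beta_i\wedge\theta_i$ with $\beta_i=\sum_{k\ne i}b_{ik}\theta_k$. Applied to $u_i+u_j$, it gives
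$$(\beta_i-\beta_j)\wedge\theta_i\wedge\theta_j=0.$$
Hence $b_{ik}=b_{jk}$ whenever $k\neq i,j$. Call this common value $b_k$, and set $\beta=\sum_kb_k\theta_k$. Then $d\theta_i=\beta\wedge\theta_i$ for all $i$.

Differentiating gives $d\beta\wedge\theta_i=0$ for all $i$. Since $n\ge3$, this forces $d\beta=0$. As $\mathcal C$ is convex, $\beta=d\sigma$, and the forms $\exp(-\sigma)\theta_i$ are exact. So $\exp(-\sigma)g$ is the Jacobian of a map $\mathcal C\to\mathbb V$. Being symmetric, it is a Hessian. ∎

### 3.2. Distances that follow the central path

**Lemma 3.2.** *Let $H$ be a smooth proximal distance satisfying (CP). If $g=\exp(\sigma)\nabla^2\Phi$, then (1) holds with this $\Phi$.*

*Proof.* For any linear problem, (3) gives
$$\tfrac{d}{dt}\nabla\Phi(\xi_y(t))\in-\exp(-\sigma)\,c+S^\perp.\tag{5}$$
By Lemma 2.3(d), it follows that $\Delta(x,y)\in\mathbb Rc+S^\perp$ for all $x\in\Gamma_y$.

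Now fix $x,y\in\mathcal C$ with $x-y\notin\mathcal K$, and abbreviate $G=G(x,y)$ and $\Delta=\Delta(x,y)$. By self-duality, the open set $U=\{c\in\mathcal C:\langle c,x-y\rangle<0\}$ is nonempty. For $c\in U$, choose $\tau>0$ with $\langle G+\tau c,x-y\rangle=0$, and put $S=(G+\tau c)^\perp$.

The problem $(y+S,c)$ has a solution because $c\in\mathcal C$, and $x=x_y(\tau)$ by (2). Therefore $\Delta\in\operatorname{span}\{G,c\}$. If $G$ and $\Delta$ were independent, $U$ would be contained in their span. This is impossible for $n\ge3$. ∎

**Theorem 3.3.** *Let $n\ge3$. A smooth proximal distance satisfies (CP) if and only if it is of Bregman type. If, moreover, the unit-step sequences always satisfy $x^k=x_{x^0}(k)$, then $\Phi$ can be chosen so that $H(x,y)=D_\Phi(x,y)$ for all $x,y\in\mathcal C$ with $x-y\notin\mathcal K$.*

*Proof.* Sufficiency is Proposition 2.4. Assume (CP), fix $y\in\mathcal C$, and let $B=\nabla_1^3H(y,y)$, a symmetric trilinear form.

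Consider the problem $(\mathbb V,c)$ with $c\in\mathcal C$, and put $v=-g(y)^{-1}c$. Differentiating $g(\xi_y)\dot\xi_y=-c$ gives $g\ddot\xi_y(0)=-(\partial_vg)v$. Hence
$$G(\xi_y(t),y)=t\,gv+\tfrac12t^2\big[B(v,v,\cdot)-(\partial_vg)v\big]+O(t^3).\tag{6}$$
By Lemma 2.3(d) and (2), the left side is a multiple of $gv$. So the quadratic map $q(v)=g^{-1}[B(v,v,\cdot)-(\partial_vg)v]$ satisfies $v_iq_j(v)=v_jq_i(v)$ on an open set, and therefore identically. Thus $v_i$ divides $q_i$, and $q(v)=\alpha(v)v$ for a linear form $\alpha$. Polarization yields
$$2B(u,v,w)=(\partial_ug)(v,w)+(\partial_vg)(u,w)+\alpha(u)g(v,w)+\alpha(v)g(u,w).$$
Exchanging $v$ and $w$ and subtracting, we obtain
$$d\theta_u+\alpha\wedge\theta_u=0\quad\text{at }y.\tag{7}$$
Hence $\theta_u\wedge d\theta_u=0$ everywhere, and Lemmas 3.1 and 3.2 give (1).

Under the additional hypothesis, Lemma 2.3(c) gives $\xi_y(t)=x_y(t)$. The second-order term in (6) then vanishes, so $\alpha=0$ and we may take $\sigma=0$. By (2) and (5), $G(x,y)-\Delta(x,y)\in S^\perp$ for $x\in\Gamma_y$. Pairing with $x-y$, in the problems used for Lemma 3.2, gives $\rho=1$. It remains to integrate along the segment from $y$ to $x$. ∎

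**Remark 1.** The proofs above show that the pairs with $x-y\notin\mathcal K$ are exactly those for which $x\in\Gamma_y\setminus\{y\}$ in some linear problem. This explains the restriction in (1). If $H$ is real analytic on $\mathcal C\times\mathcal C$, then so is the function $\Phi$ of Lemma 3.1, and (1) extends to all $x\ne y$.

### 3.3. Distances that select the nearest solution

In Lemmas 3.4–3.6 we assume that (J) holds and that $H$ is regular and satisfies (NS).

The sequence from $y$ with constant step $\tau$ passes through $x_y(\tau)$, and its tail is the sequence from that point. Therefore, in every linear problem,
$$\pi_{\mathcal F_*}(x)=\pi_{\mathcal F_*}(y)\qquad\text{for all }x\in\Gamma_y.\tag{8}$$

We apply (8) to many problems with the same solution set. Fix a boundary chord $I=(z+\mathbb Ru)\cap\mathcal K$, with $z\in\operatorname{ri}E_p$. For $w\in p^\perp\setminus\mathbb V_p$ and $y\in\mathcal C$, put
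$$S_w(y)=\operatorname{span}\{u,w,y-z\}.$$
This space is three-dimensional, because $\langle p,y-z\rangle>0$. The problem $(z+S_w(y),p)$ has optimal value $0$ and solution set
$$(z+S_w(y))\cap E_p=I.\tag{9}$$

Let $X_w(y)$ be the vector (3) of this problem. This defines a smooth vector field on all of $\mathcal C$. The space $S_w(y')$ is the same for all interior feasible points $y'$ of the problem. Hence the forward integral curves of $X_w$ are the curves $\xi_y$ of these problems. Finally, put
$$\nu(y)=g(y)^{-1}p,\qquad \zeta(y)=y-\frac{\langle p,y\rangle}{\langle p,\nu(y)\rangle}\,\nu(y)\in p^\perp .$$

**Lemma 3.4.** *The map $\pi_I$ is constant along the integral curves of each $X_w$, and $\theta_u(X_w)=0$. If $z\notin\zeta(y)+\mathbb Ru$, then the vectors $X_w(y)$ span the kernel of $\theta_u$ at $y$.*

*Proof.* The first assertion follows from (8), Lemma 2.3(c) and the continuity of $\pi_I$. By (3), $\theta_u(X_w)=-\langle p,u\rangle=0$. In the same way, $g(X_w,w)=0$.

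Fix $y$, and use the inner product $g(y)$. Let $W=\ker\theta_u$ and $W'=\{v\in W:\langle p,v\rangle=0\}$. Then $W=\mathbb R\nu\oplus W'$ is a $g$-orthogonal sum, and $\dim W'=n-2\ge2$. Modulo $\mathbb Ru$, the vector $y-z$ is a positive multiple of $\nu+m$ for some $m\in W'$. The assumption on $z$ says that $m\ne0$.

Let $w\in W'\setminus\mathbb V_p$ be a $g$-unit vector. The vector $X_w(y)$ is nonzero, lies in $S_w(y)$, and is $g$-orthogonal to $u$ and $w$. So it is a nonzero multiple of
$$\nu+m-g(m,w)\,w.\tag{10}$$
Since $W'+\mathbb Ru=p^\perp$ and $\mathbb W_p\neq\{0\}$, these $w$ are dense in the unit sphere of $W'$. The span of the $X_w(y)$ thus contains (10) for every unit $w\in W'$.

The vectors (10) fill the sphere with diameter $[\nu,\nu+m]$ in the affine hyperplane $\nu+W'$ of $W$. Hence they span $W$. ∎

We shall use the Chow–Rashevskii theorem (see [16]) in the following form. Suppose that smooth vector fields on a connected open set, together with their Lie brackets, span the whole space at each point. Then any two points are joined by finitely many arcs of integral curves of these fields, each traversed in either direction.

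**Lemma 3.5.** *There are $\sigma,\Phi\in C^\infty(\mathcal C)$ with $g=\exp(\sigma)\nabla^2\Phi$.*

*Proof.* Fix $y\in\mathcal C$ and $u\neq0$ with $\det u=0$. Choose $p$ with $u\in\mathbb V_p$, and choose $z\in\operatorname{ri}E_p$ off the line $\zeta(y)+\mathbb Ru$. By Lemma 3.4, some fields $X_1,\dots,X_{n-1}$ among the $X_w$ form a frame of $\ker\theta_u$ near $y$.

Suppose that $\theta_u\wedge d\theta_u\ne0$ at $y$. Then, for some $i,j$,
$$\theta_u([X_i,X_j])=-d\theta_u(X_i,X_j)\ne0$$
on a ball about $y$. By the Chow–Rashevskii theorem and Lemma 3.4, $\pi_I$ is constant on a small ball. This contradicts (H4). Thus $\theta_u\wedge d\theta_u=0$ whenever $\det u=0$.

For general $u$, the value of $\theta_{u-te}\wedge d\theta_{u-te}$ at $y$ is a polynomial in $t$ of degree at most two. It vanishes at every eigenvalue of $u$. So it vanishes identically when $u$ has at least three distinct eigenvalues. Such $u$ are dense because $r\ge3$, and Lemma 3.1 applies. ∎

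From now on, $\Delta$ refers to this function $\Phi$.

**Lemma 3.6.** *If the solution set of a linear problem is a boundary chord with direction $u$, then $\langle\Delta(x,y),u\rangle=0$ for all $y\in\mathcal F^0$ and $x\in\Gamma_y$.*

*Proof.* Put $\Phi_u=\langle\nabla\Phi,u\rangle$. Then $d\Phi_u=\exp(-\sigma)\theta_u$ vanishes nowhere, and the fields $X_w$ are tangent to the level hypersurfaces of $\Phi_u$.

Let $\omega:[0,1]\to\mathcal C$ be a smooth arc in one such hypersurface. We claim that $\pi_I\circ\omega$ is constant, for every $z\in\operatorname{ri}E_p$. The set
$$Z=\{Q_p\zeta(\omega(t))+su:\ t\in[0,1],\ s\in\mathbb R\}$$
has measure zero in $\mathbb V_p$, because $\dim\mathbb V_p\ge3$.

Suppose first that $z\notin Z$. By Lemma 3.4, the $X_w$ span the tangent space of the hypersurface at each $\omega(t)$. By the inverse function theorem, composing the flows of $n-1$ of them reaches a neighbourhood of $\omega(t)$ in the hypersurface. So $\pi_I\circ\omega$ is locally constant, and hence constant. Lemma 2.2 extends the claim to the remaining $z$.

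About any point of $\mathcal C$, take a coordinate box whose first coordinate is $\Phi_u$. By the claim, $\pi_I=h\circ\Phi_u$ in this box, for some function $h$. By (H4), $h$ is constant on no nondegenerate interval. Consequently $\Phi_u$ is locally constant along every continuous arc on which $\pi_I$ is constant. By (8), the central path is such an arc. ∎

**Theorem 3.7.** *Assume (J), and let $H$ be a regular proximal distance. Then (NS), (CP) and being of Bregman type are equivalent.*

*Proof.* By Proposition 2.4, we need only deduce (1) from (NS). Fix $y\in\mathcal C$, and let $\Omega=\{x\in\mathcal C:x-y\notin\mathcal K\}$.

*Step 1: reduction to generic points.* For $x\in\Omega$, the ray from $y$ through $x$ leaves $\mathcal K$ at a point $z_0$. The points $x$ with $z_0\in\Sigma$ are dense in $\Omega$. The map $G(\cdot,y)$ is continuous and injective, hence open. So the points with $\det G(x,y)\ne0$ form an open dense set.

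By continuity, it suffices to prove that $G=G(x,y)$ and $\Delta=\Delta(x,y)$ are dependent when both conditions hold. Let $z_0\in\operatorname{ri}E_{p_0}$, so that $\langle p_0,x-y\rangle<0$. By Lemma 2.1(b), $Q_pG\ne0$ for every primitive idempotent $p$.

*Step 2: problems whose solutions lie in nearby faces.* For $p\ne p_0$ close to $p_0$, define $\tau_p>0$, $s_p\in\mathbb R$ and $z_p\in\mathbb V_p$ by
$$\langle G+\tau_pp,\,x-y\rangle=0,\qquad z_p=Q_pz_0+s_pQ_pG,\qquad\langle G+\tau_pp,\,z_p-y\rangle=0.\tag{11}$$
The last equation reads $s_p\|Q_pG\|^2=\langle G+\tau_pp,\,y-Q_pz_0\rangle$. Since $z_0-y$ is a multiple of $x-y$, we get $s_p\to0$ and $z_p\to z_0$ as $p\to p_0$. So $z_p$ has $r-1$ positive eigenvalues, that is, $z_p\in\operatorname{ri}E_p$.

The line through $x$ and $y$ meets $p^\perp$ at a point $z_p'$, which also tends to $z_0$. We claim that $z_p'\notin\mathbb V_p$. Otherwise $\det z_p'=0$. As $\det$ has finitely many zeros on the line, this would give $z_p'=z_0$, and then $p=p_0$. Hence $w=z_p'-z_p$ belongs to $p^\perp\setminus\mathbb V_p$.

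Take any nonzero $u\in\mathbb V_p$ with $\langle G,u\rangle=0$, and put
$$S=\operatorname{span}\{u,w,y-z_p\}=\operatorname{span}\{u,x-y,y-z_p\}.$$
By (9), the solution set of $(z_p+S,p)$ is a boundary chord with direction $u$. By (11), $G+\tau_pp\in S^\perp$, so $x\in\Gamma_y$. Lemma 3.6 gives $\langle\Delta,u\rangle=0$. Since $u$ was arbitrary,
$$Q_p\Delta=\lambda_pQ_pG$$
for some $\lambda_p\in\mathbb R$. By Lemma 2.1(a) and continuity, this also holds for $p=p_0$, and $\lambda_p$ is continuous in $p$.

*Step 3: comparison of the faces.* By Lemma 2.1(b), $\det(\Delta-\lambda_pG)=0$. Since $\det G\ne0$, this equation has finitely many roots. Hence $\lambda_p=\lambda_{p_0}$ for all $p$ near $p_0$.

The vector $A=\Delta-\lambda_{p_0}G$ is therefore orthogonal to $\mathbb V_p$ for all these $p$. So the linear function $\langle A,\cdot\rangle$ vanishes on a neighbourhood of $z_0$ in $\Sigma$, and $A$ is normal to $\Sigma$ there. Looking at $z_0$ and at $z_p$, we see that $A$ is a multiple of both $p_0$ and $p$. Distinct primitive idempotents are linearly independent, so $A=0$. ∎

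**Remark 2.** Combined with Proposition 2.4, the theorem shows that a hypothesis on the limits for unit steps alone puts every proximal sequence, with arbitrary steps, on the central path.

## 4. Examples

In this section we first check regularity for the Bregman distances of [5]. We then show that neither (J) nor (H4) can be removed from Theorem 3.7.

### 4.1. Spectral Bregman distances

**Example 4.1.** Let $\phi$ be a kernel of the first construction in [5], real analytic with $\phi''>0$ on $(0,\infty)$, and let $\Phi(x)=\sum_i\phi(\lambda_i(x))$. This function is strictly convex and essentially smooth [5, Lemma 2.4 and Remark 3]. It is analytic on $\mathcal C$, and the eigenvalues of its Hessian are divided differences of $\phi'$ [17]. So $D_\Phi$ is a smooth proximal distance.

If $\operatorname{dom}\phi=[0,\infty)$, then $D_\Phi$ is regular. Indeed, (H3) is clear. Up to a constant, $\Phi|_{E_p}$ is the spectral function of $\phi$ in $\mathbb V_p$, so it is essentially smooth there. Hence $\bar z=\pi_I(y)$ lies in $\operatorname{ri}E_p$ and satisfies
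$$\partial_u(\Phi|_{E_p})(\bar z)=\langle\nabla\Phi(y),u\rangle.$$
For fixed $\bar z$, this cannot hold on an open set of points $y$. The same arguments apply after adding a convex quadratic form to $\Phi$.

### 4.2. Cones on which the limit does not determine the path

The next two examples are perturbations of a regular distance $D_\Phi$ from Example 4.1. Let $\chi$ be a smooth function with compact support in $\{(x,y)\in\mathcal C\times\mathcal C:x-y\notin\mathcal K\}$. Suppose that $\nabla_1\chi$ and $\Delta$ are independent at some point, and put
$$H=D_\Phi+\varepsilon\chi.$$

**Lemma 4.2.** *For small $\varepsilon>0$, $H$ is regular and fails (CP). It satisfies (NS) provided that, in every linear problem,*
$$\Delta(x,y)\perp\mathcal F_*-\mathcal F_*\qquad\text{whenever }x=x_y(1)\text{ and }(x,y)\in\operatorname{supp}\chi.\tag{12}$$

*Proof.* For small $\varepsilon$, the Hessian $\nabla_1^2H$ is positive definite. Also $H=D_\Phi$ near the diagonal and near the boundary. So $H$ is regular, $g=\nabla^2\Phi$, and the maps $\pi_{\mathcal F_*}$ are those of $D_\Phi$. Since (1) fails for this $\Phi$, Lemma 3.2 shows that (CP) fails.

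Outside $\operatorname{supp}\chi$, the orthogonality in (12) follows from (2). It therefore holds at every step, and so $\pi_{\mathcal F_*}(x^k)=\pi_{\mathcal F_*}(x^0)$ for all $k$. By Lemma 2.3(b), a tail of the sequence is a proximal sequence for $D_\Phi$. Proposition 2.4 gives (NS). ∎

**Example 4.3 (a second-order cone).** Let $\mathbb V$ be simple of rank two, and let $\Phi(x)=\operatorname{tr}(x\circ\ln x-x)$. Choose $\chi$ supported in the open set where $x-y\notin\mathcal K$ and $\langle\Delta(x,y),x\rangle>0$. This set contains $(2p+\frac12(e-p),\,e)$ for every primitive idempotent $p$. For small $\varepsilon$, we have $\langle G(x,y),x\rangle>0$ on $\operatorname{supp}\chi$.

Condition (12) is trivial if the solution is unique. Otherwise $\mathcal F_*$ contains two points of one boundary ray, so $\mathcal V=S$ and $f_*=0$. Then (2) gives $\langle G(x,y),x\rangle=-\langle c,x\rangle<0$ for $x=x_y(1)$. No step meets $\operatorname{supp}\chi$, and (12) holds.

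**Example 4.4 (a half-line factor).** Let $\mathcal K=\mathbb R_+\times\mathcal K'$. Write $x=(x_1,x')$, $e=(1,e')$ and $p=(1,0)$. Take
$$\Phi(x)=\operatorname{tr}(x\circ\ln x-x)+\tfrac12(\operatorname{tr}x)^2,\qquad \Delta(x,y)=\ln x-\ln y+\operatorname{tr}(x-y)\,e.$$
For small $a>0$, put $b=\ln(1+a)+(r-1)a$ and $\bar x=(1-b,(1+a)e')$. Then $\Delta(\bar x,e)\in\mathbb Rp$, and $(\bar x,e)$ lies in the open set
$$O=\{(x,y)\in\mathcal C\times\mathcal C:\ x_1<y_1,\ x'-y'\in\operatorname{int}\mathcal K'\}.$$

The function
$$\delta(x,y)=D_\Phi(x,y)-\min_{v}D_\Phi((x_1,v),y)$$
is smooth, by the implicit function theorem. It vanishes exactly where $\Delta\in\mathbb Rp$. Set $\chi=\chi_0(x_1,y)\,\chi_1(\delta)$, where $\chi_0$ is a bump function near $(\bar x_1,e)$ and $\chi_1$ is a cutoff equal to $1$ near $0$. If both supports are small, then $\chi$ has compact support in $O$.

Where $\partial_{x_1}\chi_0\ne0$ and $\delta$ is small and positive, $\nabla_1\chi$ is a nonzero multiple of $p$. It is independent of $\Delta$ there. Moreover, everywhere,
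$$G\in\big(1+\varepsilon\chi_0\chi_1'(\delta)\big)\Delta+\mathbb Rp,$$
and the coefficient of $\Delta$ is positive for small $\varepsilon$.

Suppose that $x=x_y(1)$ and $(x,y)\in O$. If a solution $z$ had $z_1>0$, then $z+t(x-y)$ would be feasible and better for small $t>0$. So $\mathcal F_*\subset p^\perp$. Both $G$ and $p$ are then orthogonal to $\mathcal F_*-\mathcal F_*$, and (12) follows.

An algebra of dimension at least three that violates (J) either is simple of rank two or has a one-dimensional ideal. We have therefore proved the following classification.

**Theorem 4.5.** *Let $\mathcal K$ be a symmetric cone of dimension at least three. The following are equivalent.*

(a) *Every regular proximal distance satisfying (NS) is of Bregman type.*

(b) *Every regular proximal distance satisfying (NS) satisfies (CP).*

(c) *$\mathcal K$ has rank at least three and no half-line factor.*

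### 4.3. A distance that forgets the starting point

**Example 4.6.** Assume (J). We construct a distance that satisfies (H1)–(H3) and (NS) but is not of Bregman type.

Choose a smooth function $\epsilon:\mathcal C\to(0,1)$ so small that
$$s(y)=\frac1{1-\epsilon(y)}\Big(\frac{y}{\|y\|^2}-\frac{\epsilon(y)}r\,y^{-1}\Big)\in\mathcal C.$$
Such a function is not constant, because it tends to zero at nonzero boundary points. For $x\in\mathcal K$, put
$$m(x,y)=2\|y\|^2\Big(\frac{\det x}{\det y}\Big)^{\epsilon(y)/(2r)}\langle s(y),x\rangle^{(1-\epsilon(y))/2}.$$
Since $\det^{1/r}$ is concave, so is $m(\cdot,y)$. It vanishes on the boundary. It has infinite slope there, because $m(z+te,y)\ge\sqrt t\,m(e,y)$ for $z\in\mathcal K$. Also $m(y,y)=2\|y\|^2$ and $\nabla_1m(y,y)=y$.

Choose a smooth $\eta:\mathcal C\to(0,\frac14)$ that tends to zero as $y$ leaves the compact subsets of $\mathcal C$. For $y$ in a compact set, the inequality $m(x,y)\ge\eta(y)(1+\|x\|^2)$ confines $x$ to a compact subset of $\mathcal C$. Hence there is a smooth $N\ge1$ with
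$$m(x,y)\le\eta(y)(1+\|x\|^2)+N(y)\lambda_{\min}(x).$$
The function
$$H(x,y)=\frac{\eta(y)}{N(y)}\Big(\tfrac12\|x\|^2+\tfrac32\|y\|^2-m(x,y)\Big),\qquad x\in\mathcal K,$$
extended by $+\infty$, satisfies (H1)–(H3).

We check (NS). For every $y$, the point $\pi_{\mathcal F_*}(y)$ is the solution $x^*$ of least norm. Let $\kappa>0$ be the norm of the projection of $c$ onto $S$. The ball of radius $\lambda_{\min}(x)$ about $x$ lies in $\mathcal K$, so $\langle c,x\rangle-f_*\ge\kappa\lambda_{\min}(x)$ for feasible $x$. Comparing $x^k$ with $x^*$ in the proximal subproblem gives
$$N\Big(\frac1\eta-\frac1\kappa\Big)\big(\langle c,x^k\rangle-f_*\big)+\Big(\frac12-\eta\Big)\|x^k\|^2\le\frac12\|x^*\|^2+\eta,$$
where $N$ and $\eta$ are evaluated at $x^{k-1}$. By Lemma 2.3(b), $\eta(x^{k-1})\to0$. Thus $\langle c,x^k\rangle\to f_*$ and $\limsup\|x^k\|\le\|x^*\|$, so $x^k\to x^*$.

Suppose that (1) held. Take $y_1,y_2$ with $\epsilon(y_1)<\epsilon(y_2)$, and let $x=z+tp$ with $z\in\operatorname{ri}E_p$. As $t\downarrow0$, the vector $G(x,y_i)$ is a multiple of $z-b_i(t)p+o(1)$, where $b_i(t)$ is of exact order $t^{\epsilon(y_i)/(2r)-1}$. Since $b_1\to\infty$ and $b_2/b_1\to0$, the span of these two vectors tends to $\operatorname{span}\{p,z\}$.

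For small $t$, that span contains $\Delta(y_1,y_2)$, by (1). Hence $\Delta(y_1,y_2)\in\operatorname{span}\{p,z\}$. Varying $z$, and then $p$, gives $\Delta(y_1,y_2)=0$. This contradicts $y_1\neq y_2$.

## 5. Application to distance-like functions

In this section $\mathbb V$ is simple, and $\psi$ is a kernel of the second construction in [5], that is, it satisfies conditions (C.1)–(C.4) there. In particular, $\psi''>0$ and $\psi''(0+)=+\infty$. We also assume that $\psi$ is real analytic on $(0,\infty)$. For real symmetric matrices, examples are $t\ln t-t+1$ and $t^{1+q}$ with $0<q<1$.

Let $\Psi$ be the spectral function of $\psi$, and let $\widehat H(x,y)=D_\Psi(y,x)$. If $\psi'(0+)$ is finite, we take $\operatorname{dom}\psi'=[0,\infty)$. Otherwise $\widehat H(\cdot,y)$ tends to $+\infty$ at the boundary. By [5, Propositions 3.4 and 3.5], $\widehat H(\cdot,y)$ is strictly convex and essentially smooth. So $\widehat H$ is a smooth proximal distance, with
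$$G(x,y)=\nabla^2\Psi(x)(x-y),\qquad g=\nabla^2\Psi.$$

**Theorem 5.1.** *Under these assumptions, and for $n\ge3$, the following hold.*

(a) *$\widehat H$ does not satisfy (CP).*

(b) *If $r\ge3$ and $\psi'(0+)$ is finite, then there are a linear problem and a starting point for which the unit-step proximal sequence does not converge to the limit of the central path.*

(c) *For a given linear problem and $y\in\mathcal F^0$, all proximal sequences from $y$ lie in $\Gamma_y$ if and only if $\Gamma_y$ is contained in a straight line.*

*Proof.* (a) Suppose that (CP) holds. The forms $\theta_u$ are closed, so (7) gives $\alpha=0$. Here $B=2\nabla^3\Psi$, and the bracket in (6) equals $\nabla^3\Psi(v,v,\cdot)$. Hence $\Psi$ is quadratic. Since $\Psi(te)=r\psi(t)$, this contradicts $\psi''(0+)=+\infty$.

(b) By (a) and Theorem 3.7, it suffices to show that $\widehat H$ is regular. Condition (H3) is [5, Proposition 3.4(b)].

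Let $\Psi_p$ be the spectral function of $\psi$ in the simple algebra $\mathbb V_p$. For $z\in E_p$ we have $\nabla\Psi(z)=\nabla\Psi_p(z)+\psi'(0)p$. So $\widehat H(z,y)$ differs from $D_{\Psi_p}(Q_py,z)$ by a function of $y$ alone. Since $Q_py\in\operatorname{ri}E_p$, it is essentially smooth in $z\in\mathbb V_p$. Thus $\bar z=\pi_I(y)$ lies in $\operatorname{ri}E_p$ and satisfies
$$\langle\nabla^2\Psi_p(\bar z)u,\ \bar z-y\rangle=0.$$
For fixed $\bar z$, this confines $y$ to a hyperplane, which proves (H4).

(c) By (2) and (3), for $x,y'\in\mathcal F^0$,
$$x=x_{y'}(\tau)\iff x-y'=\tau X(x).\tag{13}$$
If all sequences from $y$ lie in $\Gamma_y$, then $\Gamma_y$ is the curve $\xi_y$, by Lemma 2.3(d). By (13), $\dot\xi_y(t)$ is parallel to $\xi_y(t)-y$ for $t>0$. So the direction of $\xi_y(t)-y$ is constant.

Conversely, suppose that $x_y(\tau)=y+s(\tau)v$, with $s$ continuous and strictly increasing and $s(0)=0$. Let $y'=x_y(\tau_0)$. For $\tau>\tau_0$, (13) gives
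$$x_y(\tau)=x_{y'}(\tau'),\qquad \tau'=\tau\big(1-s(\tau_0)/s(\tau)\big).$$
The parameter $\tau'$ takes every positive value. Hence $\Gamma_{y'}\subseteq\Gamma_y$, and induction completes the proof. ∎

**Remark 3.** There is no conflict with [5, Theorem 5.8(b)]. That result writes $\mathcal V=\{x:\mathcal Ax=b\}$ and assumes $\nabla^2\Psi(x)(\mathbb V)=\operatorname{Im}\mathcal A^*$. Since $\nabla^2\Psi(x)$ is invertible, this forces $\mathcal A$ to be injective, so $\mathcal V$ is a single point. Theorem 5.1(c) gives the exact condition for nontrivial problems.

## 6. Conclusions

We have shown that, in dimension at least three, the smooth proximal distances that follow the central path on all linear problems are those of Bregman type. Among regular distances, convergence to the nearest solution already forces this form exactly on the symmetric cones of rank at least three without a half-line factor. For analytic kernels, the second construction of [5] therefore cannot share the central path property of the first. We have not treated distances that are nonsmooth or degenerate on the diagonal. Nor have we described all the distances satisfying (NS) on the remaining cones.
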